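# THE CRITICAL CURVATURE DECAY FOR SUFFICIENT DESCENT OVER RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Armijo's method along arbitrary sufficient descent directions on a complete Riemannian manifold of finite dimension. The objective has a minimizer, and is either convex and $C^1$ or quasiconvex with Lipschitz gradient. Suppose that, outside a compact set, the sectional curvature is at least $-c/(r^2\log r)$, where $r$ is the distance to a fixed point. If $c<1$, every sequence of iterates has finite length and converges to a stationary point. If $c>1$, the iterates can escape to infinity in every dimension $n\ge2$, even when the direction is the negative gradient rotated by a fixed, arbitrarily small angle. The case $c=1$ is not decided.

**KEYWORDS:** Sufficient descent, Quasiconvex optimization, Riemannian manifolds, Curvature decay, Finite length.

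## 1 Introduction

Consider the problem
$$\min_{x\in M}f(x),\tag{1}$$
where $M$ is a complete connected Riemannian manifold of dimension $n$ and $f$ is quasiconvex and $C^1$. We ask on which manifolds a descent method converges if its directions are only *sufficient* in the sense of Dussault (2000). Such directions have length comparable to that of the gradient, and their angle with the negative gradient stays away from $90^\circ$. Gradients with uniformly bounded, uniformly positive preconditioners are an example.

For steepest descent the answer is largely known. Convergence under nonnegative curvature is due to Cruz Neto et al (1998) for convex functions and to Papa Quiroz et al (2008) for quasiconvex ones. Ferreira et al (2018) allow any constant lower curvature bound in the convex case. Li et al (2019) need no curvature bound once a cluster point exists. These proofs use quasi-Fejér inequalities, whose derivation breaks down when the direction is rotated by a fixed angle.

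Souza, Santos and Cruz Neto proposed sufficient directions for (1) under nonnegative curvature. Their analysis also requires the opposite of the direction to be normal to the current sublevel set. At a nonstationary point the normal cone is the ray spanned by the gradient, so this leaves only rescaled steepest descent. Their experiment, which rotates the gradient by $55^\circ$ to $60^\circ$, is not covered.

General directions are usually handled through a Łojasiewicz inequality, as in Absil et al (2005) and Bento et al (2011). Convex functions need not satisfy such an inequality (Bolte et al, 2010), and a local inequality does not prevent escape to infinity. Length estimates without it are known for self-contracted curves (Manselli and Pucci, 1991), including under lower curvature bounds (Lebedeva et al, 2019). Daniilidis et al (2018) allow a small, dimension-dependent relaxation of self-contractedness in Euclidean space.

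Here we allow all sufficient directions. The relevant condition is
$$\sec\ \ge\ -\frac{c}{r^2\log r}\quad\text{outside a compact set},\tag{2}$$
where $c\ge0$ and $r$ is the distance to a fixed point. Assume that $f$ has a minimizer and either is convex or has a Lipschitz gradient.

- If (2) holds with $c<1$, the iterates have finite length and converge to a stationary point (Theorem 4).
- For every $c>1$ and $n\ge2$ this conclusion fails, for a smooth convex function with Lipschitz gradient and every fixed rotation angle in $(0,\pi/2)$ (Theorem 5).

Thus the critical constant is $1$, whatever the angle and the dimension $n\ge2$. The same threshold separates parabolic from hyperbolic rotationally symmetric surfaces in Milnor (1977).

The proof has two parts. The first is a local length estimate that is independent of the injectivity radius. It forces an escaping sequence to produce on the order of $\log R$ well-separated points on the sphere of radius $R$. It borrows the induction on strainers of Burago et al (1992), the angular pigeonhole principle of Lebedeva et al (2019), and the perceptron estimate of Novikoff (1962).

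The second part bounds the number of such points. Condition (2) lies outside the integrable range $\int r\,k(r)\,dr<\infty$ for bounds $\sec\ge-k(r)$ studied by Abresch (1985). Direct comparison gives the exponent $c(n-1)$ for the growth of this number as a power of $\log R$. We lower the exponent to $c$ in every dimension (Theorem 3), and this yields the sharp constant.

Section 2 collects comparison results. Section 3 states the algorithm and proves convergence. Section 4 gives the example, and Section 5 discusses the hypotheses.

## 2 Preliminaries

We write $B(x,s)$ for an open ball, and $\log_xy$ for any vector $v\in T_xM$ with $\exp_xv=y$ and $|v|=d(x,y)$. Unless a choice is specified, statements hold for all choices.

A function is convex or quasiconvex if it is so along geodesics. Its gradient is $\mathsf L$-Lipschitz if it is so under parallel transport along geodesics.

We call a set $K$ *convex* if it is closed and any two of its points are joined by a minimal geodesic in $K$. Sublevel sets of $f$ are convex. If $z$ is a point of $K$ nearest to $x$, and $\log_zp$ generates a geodesic segment in $K$, the first variation formula gives
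$$\langle\log_zx,\log_zp\rangle\le0.\tag{3}$$

The next inequality is standard; compare Zhang and Sra (2016).

**Theorem 1** *(Law of cosines) If $\sec\ge-\kappa$ on $B(p,3s)$, with $\kappa\ge0$, then for $x,y,z\in B(p,s)$,*
$$d(y,z)^2\le|\log_xy-\log_xz|^2+3\kappa s^2\,d(x,y)\,d(x,z).\tag{4}$$

Indeed, by symmetry we may assume $d(x,y)\le d(x,z)$. Along a minimal geodesic from $x$ to $y$, Hessian comparison bounds the Hessian of $d(z,\cdot)^2/2$ by $1+3\kappa s^2$ in the support sense. Integrating gives (4).

We also use the following facts from Burago et al (2001, Sections 4.7, 10.3 and 10.4).

**Theorem 2** *Let $\Sigma$ be a connected, complete, locally compact length space. Suppose that its Euclidean cone has locally nonnegative Alexandrov curvature away from the vertex. Then either $\Sigma$ is a line, half-line, segment or circle, or every triangle in $\Sigma$ has perimeter at most $2\pi$.*

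## 3 The sufficient descent method

Fix $0<\alpha\le\beta$ and $\theta,\tau\in(0,1)$.

**Algorithm 1** *(Sufficient descent)*

**Initialization:** Choose $x_0\in M$.

**Main step:** Stop if $\operatorname{grad}f(x_k)=0$. Otherwise take any $\xi_k\in T_{x_k}M$ with
$$\langle\operatorname{grad}f(x_k),\xi_k\rangle\le-\alpha|\operatorname{grad}f(x_k)|^2,\qquad|\xi_k|\le\beta|\operatorname{grad}f(x_k)|.\tag{5}$$
Set $x_{k+1}=\exp_{x_k}(\theta_k\xi_k)$, where $\theta_k$ is the largest of $1,\theta,\theta^2,\dots$ for which
$$f(x_{k+1})\le f(x_k)+\tau\theta_k\langle\operatorname{grad}f(x_k),\xi_k\rangle.\tag{6}$$

For $A\ge1$, an *$A$-chain* is a finite or infinite sequence of points $x_k$, with convex sets $K_0\supset K_1\supset\cdots$, such that
$$x_k\in K_k,\qquad d(x_k,x_{k+1})\le A\,d(x_k,K_{k+1}).\tag{7}$$
Put $L(a,b)=\sum_{a\le k<b}d(x_k,x_{k+1})$. If $x_k=x_{k+1}$, deleting $x_k$ and $K_k$ leaves an $A$-chain. We therefore assume that consecutive points differ, so that $x_k\notin K_{k+1}$.

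**Lemma 1** *Cluster points of Algorithm 1 are stationary. If $f$ is convex, or is quasiconvex with $\mathsf L$-Lipschitz gradient, the iterates and the sets $K_k=\{f\le f(x_k)\}$ form an $A$-chain. One can take $A=\beta(1+\mathsf L\beta/2)/(\tau\alpha)$, with $\mathsf L$ replaced by $0$ in the convex case.*

**Proof:** Near a nonstationary point, continuity of the gradient and (5) bound $\theta_k$ from below. Each visit to a small neighborhood then lowers $f$ by a fixed amount, so the point is not a cluster point.

Let $G=|\operatorname{grad}f(x_k)|$ and $h=d(x_k,K_{k+1})\le\beta G$. By (5) and (6),
$$f(x_k)-f(x_{k+1})\ge(\tau\alpha/\beta)\,G\,d(x_k,x_{k+1}).$$
Follow a minimal geodesic from $x_k$ to $K_{k+1}$. The left side is at most $Gh$ in the convex case, and at most $Gh+\mathsf Lh^2/2\le(1+\mathsf L\beta/2)Gh$ in the other. ■

### 3.1 A local length estimate

We argue by downward induction on the number of directions along which both $M$ and the sets $K_j$ almost split.

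An *$(m,\varepsilon)$-frame* for a chain on a ball $U$ consists of a map $\Phi:U\to\mathbb R^m$ and linear maps $P_x:T_xM\to\mathbb R^m$ with $P_xP_x^*=I$. We require, for all $x,y,z\in U$:

- **(F0)** $d(y,z)^2\le|\log_xy-\log_xz|^2+\varepsilon\,d(x,y)d(x,z)$;
- **(F1)** $|\Phi(y)-\Phi(x)-P_x\log_xy|\le\varepsilon\,d(x,y)$;
- **(F2)** $|\Phi(x)-\Phi(z)|\le\varepsilon\,d(x,z)$ whenever $z$ is a point of some $K_j$ nearest to $x$.

No continuity of $P_x$ is assumed. For $0\le m\le n$ we shall prove the following statement.

> **S(m).** There are $C_m\ge1$ and $\varepsilon_m\in(0,1)$, depending only on $n$ and $A$, with this property. If an $A$-chain $x_0,\dots,x_N$ has an $(m,\varepsilon_m)$-frame on $B(x_0,s)$ and $d(x_0,K_N)\le\varepsilon_ms$, then $L(0,N)\le C_m\,d(x_0,K_N)$.

Fix $m<n$ and assume S($m+1$), with constants $C'$ and $\varepsilon'$. Fix a chain with an $(m,\varepsilon)$-frame on $U=B(x_0,s)$, where $\varepsilon\le\varepsilon'/2$. Let $\ell_xy$ be the orthogonal projection of $\log_xy$ onto $\ker P_x$. Define
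$$q(x,y)=d(x,y)^2-|\Phi(x)-\Phi(y)|^2,\qquad\rho=\sqrt{\max(q,0)},$$
$$[y,z]_x=\tfrac12\big(q(x,y)+q(x,z)-q(y,z)\big).$$
The function $\rho\le d$ measures distance transversally to the frame.

**Lemma 2** *For $x,y,z\in U$,*
$$[y,z]_x\ge\langle\ell_xy,\ell_xz\rangle-4\varepsilon\,d(x,y)d(x,z),\tag{8}$$
$$\big|\rho(x,y)-|\ell_xy|\big|\le2\sqrt\varepsilon\,d(x,y),\tag{9}$$
$$\rho(y,z)\le|\ell_xy-\ell_xz|+2\sqrt\varepsilon\,\big(d(x,y)+d(x,z)\big).\tag{10}$$
*If $y\in K_j$ and the closed ball of radius $2d(x,y)$ about $y$ lies in $U$, then*
$$d(x,K_j)\le\rho(x,y)+6\sqrt\varepsilon\,d(x,y).\tag{11}$$

**Proof:** By (F1), the products $\langle\Phi(y)-\Phi(x),\Phi(z)-\Phi(x)\rangle$ and $\langle P_x\log_xy,P_x\log_xz\rangle$ differ by at most $3\varepsilon\,d(x,y)d(x,z)$. Together with (F0), this gives (8). For $y=z$ it gives $\big|q(x,y)-|\ell_xy|^2\big|\le3\varepsilon\,d(x,y)^2$, hence (9). Substituting both estimates in $q(y,z)=q(x,y)+q(x,z)-2[y,z]_x$ gives (10).

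For (11), let $\gamma$ be a unit speed minimal geodesic from $y$ to $x$. Apply (F1) at both ends of $\gamma|_{[0,t]}$ to get $|P_{\gamma(t)}\gamma'(t)-P_y\gamma'(0)|\le2\varepsilon$. The norm $\nu(t)$ of the component of $\gamma'(t)$ in $\ker P_{\gamma(t)}$ therefore satisfies $\nu(t)\le\nu(0)+2\sqrt\varepsilon$.

If $\gamma(t)\notin K_j$, let $e$ be the unit direction from $\gamma(t)$ to a nearest point of $K_j$. By (F1) and (F2), $|P_{\gamma(t)}e|\le2\varepsilon$. The upper right derivative of $d(\gamma(t),K_j)$ is thus at most $-\langle\gamma'(t),e\rangle\le\nu(t)+2\varepsilon$. Integrate and use (9). ■

By (9) and (10), $\rho$ satisfies the triangle inequality up to $8\sqrt\varepsilon$ times the diameter of the three points.

Fix an even integer $T$ with $44n^{3/2}/\sqrt T\le\varepsilon'/2$, and let $\Lambda\ge1$ be a parameter. In Lemmas 3–5, $\varepsilon$ is sufficiently small in terms of $n,A,\Lambda$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly when these three are fixed. The constants $H$ and $C$ obtained below will not depend on $\Lambda$.

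Given finitely many points $p_i\in U$, called *poles*, and weights $w_i>0$, put
$$g_i(x)=-\tfrac12w_iq(p_i,x),\qquad g=\sum_ig_i,\qquad E(x)=\sum_{i,j}w_iw_j[p_i,p_j]_x.$$
The definitions give
$$g_i(y)-g_i(x)=w_i[p_i,y]_x-\tfrac12w_iq(x,y),\tag{12}$$
$$w_iw_j[p_i,p_j]_x=-w_jg_i(x)-w_ig_j(x)+\text{const}.\tag{13}$$
If $E$ is small, the directions to the poles nearly cancel. The next lemma turns this into a further coordinate of the frame.

**Lemma 3** *Let $k\le l$ and $x_k\in B(x_0,s/10)$. Suppose that $p_1,\dots,p_T\in K_l\cap B(x_0,s/10)$ satisfy*
$$\tfrac34\le w_i\rho(x_k,p_i)\le\tfrac54,\qquad w_id(x_k,p_i)\le8\Lambda,\qquad E(x_k)\le5T.$$
*Put $s'=1/(8T\max_iw_i)$. If $d(x_k,K_l)\le\varepsilon's'$, then $L(k,l)\le C'd(x_k,K_l)$.*

**Proof:** By S($m+1$), it suffices to build an $(m+1,\varepsilon')$-frame for $x_k,\dots,x_l$ on $U'=B(x_k,s')\subset U$. For $x\in U'$ let $v_i(x)=w_i\ell_xp_i$. Lemma 2 gives $\frac12\le|v_i(x)|\le\frac32$. By (8) and (12), for $x,y\in U'$,
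$$\delta_i(x,y):=g_i(y)-g_i(x)-\langle v_i(x),\log_xy\rangle\ge-\frac{d(x,y)}{4T}.\tag{14}$$
In particular, each $g_i$ is $2$-Lipschitz on $U'$. By (8) and (13),
$$\langle v_i(x),v_j(x)\rangle\le\Gamma_{ij}:=w_iw_j[p_i,p_j]_{x_k}+1/T.$$
Since $\sum\Gamma_{ij}\le6T$, we obtain $|\sum_iv_i(x)|\le3\sqrt T$. Moreover, the nonnegative numbers $\Gamma_{ij}-\langle v_i(x),v_j(x)\rangle$ have sum at most $6T$.

Fix an orthonormal basis at $x_k$. Some basis vector or its opposite has inner product at least $1/(2\sqrt n)$ with $v_i(x_k)$ for a set $S$ of at least $T/(2n)$ indices. Put $e(x)=\sum_{i\in S}v_i(x)$ and $\gamma=|e(x_k)|\ge T/(4n^{3/2})$. For all $x\in U'$,
$$0\le\sum_{i,j\in S}\Gamma_{ij}-|e(x)|^2\le6T.$$
Consequently $\big||e(x)|-\gamma\big|\le3\sqrt T<\gamma$.

Summing (14) with $x$ and $y$ exchanged gives $g(y)-g(x)\le(3\sqrt T+\frac14)d(x,y)$. Hence $\sum_i\delta_i(x,y)\le(6\sqrt T+\frac14)d(x,y)$. Using (14) again, $\varphi=\gamma^{-1}\sum_{i\in S}g_i$ satisfies
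$$\big|\varphi(y)-\varphi(x)-\gamma^{-1}\langle e(x),\log_xy\rangle\big|\le7\sqrt T\gamma^{-1}d(x,y).\tag{15}$$
All this holds for every choice of the vectors $\log_xp_i$.

Fix one choice at each point. Append $\varphi$ to $\Phi$, and append the row $\langle e(x)/|e(x)|,\cdot\rangle$ to $P_x$. The rows remain orthonormal because $e(x)\in\ker P_x$. The new coordinate satisfies (F1) with constant $10\sqrt T/\gamma$.

For (F2), let $z\in U'$ be a point of $K_j$ nearest to $x\in U'$, where $k\le j\le l$. Choose geodesics from $z$ to the poles inside $K_j$. By (3) and $|P_z\log_zx|\le2\varepsilon\,d(x,z)$, each $\langle v_i(z),\log_zx\rangle$ is at most $d(x,z)/T$. Their sum is at least $-3\sqrt T\,d(x,z)$. Thus $|\langle e(z),\log_zx\rangle|\le4\sqrt T\,d(x,z)$ for this choice, and (15) gives
$$|\varphi(x)-\varphi(z)|\le11\sqrt T\gamma^{-1}d(x,z).$$
Finally, $\varepsilon+11\sqrt T/\gamma\le\varepsilon'$. ■

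Call an interval of indices $[a,b]$ *admissible* if its points lie in $B(x_0,s/100)$ and $L(i,j)\le\Lambda\,d(x_i,K_j)$ for $a\le i\le j\le b$. Subintervals of an admissible interval are admissible. The factor $100$ ensures the ball condition in each use of (11) below. For such $i$ and $j$, (11) gives
$$d(x_i,K_j)\le2\rho(x_i,x_j),\qquad d(x_i,x_j)\le2\Lambda\rho(x_i,x_j).\tag{16}$$

**Lemma 4** *There is $H=H(n,A)\ge1$ such that, for every admissible $[a,b]$ and $i,j\in[a,b]$,*
$$\rho(x_i,x_j)\le\tfrac12H\,d(x_a,K_b)\le H\rho(x_a,x_b).\tag{17}$$

**Proof:** Assume $a<b$. Choose $y\in K_b$ with $d(x_a,y)=d(x_a,K_b)=:h$. The points $y,x_a,\dots,x_b$ have mutual distances at most $(\Lambda+1)h$. Put $\ell_k=\ell_yx_k$, using a geodesic inside $K_k$. Then $|\ell_a|\le h$. By (7) and (11), $d(x_k,x_{k+1})\le A|\ell_k|+o(1)h$ for $k<b$. Therefore
$$|\ell_{k+1}|\le(A+1)|\ell_k|+h.$$

Set $\delta=\min\{\varepsilon'/(32T),1/(5C')\}$. Choose $J$ so that any $J$ unit vectors in $\mathbb R^n$ include two at distance at most $\delta$. We claim that $|\ell_k|<(2A+4)^Jh$ for all $k$. By (10) and (16), this proves the lemma.

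Suppose otherwise. Consider the first indices at which $|\ell_k|$ reaches $(2A+4)^ih$, for $i=1,\dots,J$. The norm at least doubles from each of these indices to the next. We therefore find $k<l$ such that $R=|\ell_k|$ and $R'=|\ell_l|$ satisfy
$$R'\ge2R\ge2h,\qquad|\ell_k/R-\ell_l/R'|\le\delta.$$
The point $z=\exp_y((R/R')\log_yx_l)$ lies in $K_l$. By (10), $\rho(z,x_k)\le(\delta+o(1))R$. Then (11) gives $d(x_k,K_l)\le2\delta R$.

Write $a_1=\rho(x_k,y)$, $a_2=\rho(x_k,x_l)$ and $a_3=\rho(y,x_l)$. Since $|\ell_l-\ell_k|\le R'-R+\delta R$, Lemma 2 yields
$$a_1,a_2\ge R/2,\qquad a_1+a_2-a_3\le2\delta R.$$
Take $T/2$ poles at $y$ with weight $1/a_1$, and $T/2$ poles at $x_l$ with weight $1/a_2$. Then
$$E(x_k)=\frac{T^2}4\cdot\frac{(a_1+a_2)^2-a_3^2}{a_1a_2}\le4\delta T^2\le5T.$$
Also $s'\ge R/(16T)$, so Lemma 3 applies. It gives $R/2\le L(k,l)\le2C'\delta R\le2R/5$, a contradiction. ■

**Lemma 5** *There is $C=C(n,A)\ge1$ such that $L(a,b)\le C\,d(x_a,K_b)$ for every admissible $[a,b]$.*

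**Proof:** Put $\eta=\min\{1/(8T^2),\varepsilon'/(16T)\}$. Say that $I=[a',b']\subset[a,b]$ has *depth $t$* if there are $t$ weighted poles among $x_{b'},\dots,x_b$ such that, for all $k,l\in I$,
$$\tfrac34\le w_i\rho(x_k,p_i)\le\tfrac54,\qquad w_i\rho(x_k,x_l)\le\eta,\qquad E(x_k)\le5t.\tag{18}$$
The first two conditions, with (8), (12) and (16), imply
$$|g(x_l)-g(x_k)|\le2t\rho(x_k,x_l).\tag{19}$$
By (13), they also imply that $E$ varies by at most $4t^2\eta$ on $I$.

We show by downward induction on $t\le T$ that depth $t$ implies $L(a',b')\le D_t\rho(x_{a'},x_{b'})$, with $D_t=D_t(n,A)$. This suffices by (17), because $[a,b]$ has depth $0$. For $t=T$, Lemma 3 and (16) give $D_T=2C'$.

*Adding a pole.* Let $I$ have depth $t<T$. For $k\in[a',b')$ define
$$s_k=\max\{\rho(x_k,x_l):k<l\le b',\ g(x_l)-g(x_k)<\rho(x_k,x_l)\},$$
with $s_k=0$ if the set is empty. Let $k^+$ be the first $l>k$ with $\rho(x_k,x_l)>\eta s_k/3$. This index exists and belongs to $I$.

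If $s_k>0$, add a maximizing point $p=x_l$ as a pole of weight $1/s_k$. Note that $l\ge k^+$. The approximate triangle inequality gives the first two conditions of (18) on $[k,k^+-1]$. By (12), the new value of $E$ at $x_k$ is
$$E(x_k)+1+\frac2{s_k}\big(g(p)-g(x_k)\big)+s_k\sum_{i\le t}w_i\le5t+4.$$
Its variation on $[k,k^+-1]$ is at most $1$, so that interval has depth $t+1$. If $s_k=0$, then $k^+=k+1$. In both cases, induction together with (7), (16) and (17) gives
$$L(k,k^+)\le(D_{t+1}+2A)H\rho(x_k,x_{k^+}).\tag{20}$$

*Summing the pieces.* Iterate $k\mapsto k^+$ from $a'$ until $b'$ is reached. Call the resulting points $z_0,z_1,\dots$, and put $r_i=\rho(z_i,z_{i+1})$ and $R=\rho(x_{a'},x_{b'})$. By (20), it remains to bound $\sum r_i$ by a constant times $R$. The definition of $s_k$ and (19) give
$$g(z_j)-g(z_i)\ge\rho(z_i,z_j)-Br_i\quad(i<j),\qquad B=6T/\eta.\tag{21}$$

Divide the steps into consecutive groups of $Q$, leaving at most one incomplete group. Let $R_u$ be the value of $\rho$ on the endpoints of group $u$. If $z$ is the first point of that group, its vectors $\ell_zz_i$ have norm at most $2HR_u$. For a suitable $Q=Q(n,A)$, two of these vectors in each complete group are within $R_u/(4BH^2)$ of each other. By (10) and (17), the group then contains a step $i(u)$ with $r_{i(u)}\le R_u/(2BH)$.

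For each complete group except the first and last, (17) and (21) give
$$g(z_{i(u+1)})-g(z_{i(u-1)})\ge\frac{R_u}H-\frac{R_{u-1}}{2H}.$$
The left sides telescope, and their sum is at most $4THR$ by (17) and (19). Every $R_u$ is at most $HR$. Hence the sum of $R_u$ over all groups is at most $8TH^2R+4HR$. Each step of group $u$ has $r_i\le HR_u$, so $\sum r_i\le12QTH^3R$. ■

**Proposition 1** *There are $C_0,\varepsilon_0>0$, depending only on $n$ and $A$, with the following property. Let $x_0,\dots,x_N$ be an $A$-chain. Suppose that $\sec\ge-\kappa$ on $B(x_0,3s)$, that $0\le3\kappa s^2\le\varepsilon_0$, and that $d(x_0,K_N)\le\varepsilon_0s$. Then*
$$L(0,N)\le C_0\,d(x_0,K_N).$$

**Proof:** By Theorem 1 it suffices to prove S($0$).

For S($n$), take $\varepsilon_n=1/4$. If $N\ge1$, let $z$ be a point of $K_1$ nearest to $x_0$. Since $P_z$ is an isometry, (F1) and (F2) give $d(x_0,z)\le d(x_0,z)/2$. This contradicts $x_0\notin K_1$, so $N=0$.

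Now assume S($m+1$). Take $C$ from Lemma 5 and put $\Lambda=C+A(1+C)$. Then choose $\varepsilon<1/(100\Lambda)$ small enough for Lemmas 3–5. By (7),
$$L(a,b-1)\le C\,d(x_a,K_{b-1})\quad\Longrightarrow\quad L(a,b)\le\Lambda\,d(x_a,K_b).\tag{22}$$
Induction on $b-a$, using (22) and Lemma 5, shows that every interval whose points lie in $B(x_0,s/100)$ is admissible.

If $x_b$ were the first point outside this ball, Lemma 5 and (22) would give $L(0,b)\le\Lambda\varepsilon s<s/100$, which is impossible. So $[0,N]$ is admissible, and Lemma 5 proves S($m$). ■

### 3.2 Separated points on large spheres

In this subsection $M$ is noncompact and satisfies (2), with any $c\ge0$. Fix $y\in M$ and $b>c$, and now write $r=d(y,\cdot)$. Condition (2) holds for this base point with any constant $c_1\in(c,b)$.

Let $\Omega_t$ be the set of unit speed geodesics from $y$ that are minimal on $[0,e^t]$. For $u,v\in\Omega_t$ put
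$$u[t]=u(e^t),\qquad D_t(u,v)=e^{-t}d(u[t],v[t]).$$
Let $N(t)$ be the largest size of a $\frac1{10}$-separated subset of $(\Omega_t,D_t)$.

Let $\hat d$ be the distance on $M\setminus\{y\}$ obtained by dividing the length element by $r$. It dominates differences of $\log r$. On the sphere of radius $e^t$ it is within a factor $2$ of $D_t$ wherever $D_t\le\frac12$. Apply the Bishop–Gromov inequality on the balls $B(x,r(x)/4)$ and iterate along paths. This gives the following bound.

> **(C)** Given $R,\delta>0$, there is $C(n,R,\delta)$ such that, for large $t$, a $\delta$-separated subset of $(\Omega_t,D_t)$ has at most $C(n,R,\delta)$ points $u[t]$ in any $\hat d$-ball of radius $R$.

In particular, a $\delta$-separated subset of $\Omega_t$ has at most a constant times $N(t)$ elements.

**Lemma 6** *Let $u,v$ be minimal geodesics from $y$, and put $\ell(s,s')=d(u(s),v(s'))$. For large $t=\log s$, as long as the geodesics remain minimal:*

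*(a) $t^{-b}D_t(u,v)$ is nonincreasing;*

*(b) the upper right derivative in $s$ of $(\ell^2-s^2-s'^2)/s$ is at most $2b\ell^2/(ts^2)$.*

**Proof:** Choose a continuous $k\ge0$ with $\sec\ge-k(r)$ everywhere and $k(r)=c_1/(r^2\log r)$ for large $r$. Solve $\sigma''=k\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$. Put $w=r\sigma'/\sigma-1\ge0$. Hessian comparison gives $\operatorname{Hess}(r^2/2)\le1+w$ in the support sense. Since
$$\frac{dw}{d\log r}=-w-w^2+r^2k,$$
the function $w$ is bounded and $\limsup_{r\to\infty}w\log r\le c_1$.

Let $\gamma$ be a unit speed minimal geodesic from $u(s)$ to $v(s')$. Its part in $\{r\le s/t^2\}$ has length at most $2s/t^2$, and is empty unless $\ell\ge s/2$. Elsewhere $w\le(c_1+o(1))/t$ as $t\to\infty$. Thus $\int_\gamma w\le b\ell/t$ for large $t$.

For $\psi=(r^2/2)\circ\gamma$ we obtain
$$\psi'(\ell)-\psi'(0)\le(1+b/t)\ell,\qquad-2\ell\psi'(0)\le s^2-s'^2+(1+2b/t)\ell^2.$$
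At interior points of $u$ and $v$ the function $r$ is smooth. Hence $\psi'(0)=s\langle u'(s),\gamma'(0)\rangle$ and $\psi'(\ell)=s'\langle v'(s'),\gamma'(\ell)\rangle$. The first variation inequality now gives, for upper right derivatives,
$$s\frac d{ds}\ell(s,s)\le(1+b/t)\,\ell(s,s),\qquad s\,\partial_s(\ell^2)\le s^2-s'^2+(1+2b/t)\ell^2.$$
These are (a) and (b). ■

Part (a) would allow expansion in all $n-1$ directions at once. We show that only one direction contributes to the exponent. At most places and scales the manifold is nearly a cone, and by Theorem 2 a large cross-section of such a cone is one-dimensional.

**Theorem 3** *Suppose that $M$ satisfies (2). For all $y\in M$, $\delta>0$ and $c'>c$, and all sufficiently large $R$, the sphere of radius $R$ about $y$ contains at most $(\log R)^{c'}$ points with mutual distances at least $\delta R$.*

**Proof:** Take $b\in(c,c')$. By (C) there is $C_*=C_*(n)\ge1$ with this property: for large $t$, any subset of $\Omega_t$ whose points $u[t]$ have $\hat d$-diameter at most $4$ is a union of $C_*$ sets of $D_t$-diameter at most $\frac1{25}$.

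Fix $a>1$ and put $\lambda=a^b$. We claim that
$$N(at)\le(2C_*\lambda+1)N(t)\quad\text{for all large }t.\tag{23}$$
Lemma 6(a) and (C) bound $N(t')/N(t)$ for $t'\in[t,at]$. Iterating (23) therefore gives
$$\limsup_{t\to\infty}\frac{\log N(t)}{\log t}\le b+\frac{\log(3C_*)}{\log a}.$$
For large $a$, this and (C) prove the theorem. Suppose, then, that (23) fails along a sequence $t\to\infty$.

*Step 1: crowded cells.* Take a $\frac1{10}$-separated subset of $\Omega_{at}$ of size $N(at)$. By Lemma 6(a), it is $\frac1{10\lambda}$-separated at every time in $[t,at]$. Partition it into at most $N(t)$ *cells* of $D_t$-diameter at most $\frac15$. By (C), the sizes of the cells are bounded independently of $t$.

Call a cell *crowded* if it has more than $2C_*\lambda$ elements. Since (23) fails, the number of crowded cells is at least a fixed positive multiple of $N(t)$.

*Step 2: counting changes of shape.* Fix $\eta\in(0,1)$. For integers $j\in[t,at]$ put $d_j=(t/j)^bD_j$. These distances are nonincreasing in $j$, and $D_j/\lambda\le d_j\le D_j$. By downward induction on $j$, choose maximal $\eta$-separated sets $Z_j\subset(\Omega_j,d_j)$ with $Z_{j+1}\subset Z_j$. Each has $O(N(t))$ elements. In this step, implied constants may depend on $n,a,b,\eta$.

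For $j+1\le at$ and $v\in Z_j$, call $(v,j)$ an *event* in either of two cases:

- $v\notin Z_{j+1}$;
- $v\in Z_{j+1}$, and some $v'\in Z_{j+1}$ satisfies $d_{j+1}(v,v')\le\frac1{10\lambda}$ and $d_j(v,v')\ge d_{j+1}(v,v')+\eta$.

There are $O(N(t))$ events of the first kind. For a pair $v,v'$ of the second kind, consider the last time $j^*$ at which both belong to $Z_{j^*}$. Charge the pair to a member whose own last time is $j^*$. Since $D_{j^*}(v,v')\le\frac1{10}$, property (C) shows that each member is charged $O(1)$ pairs. Each pair causes at most $4/\eta$ events, by monotonicity. So there are $O(N(t))$ events in all.

Call an integer $j\in[t+\sqrt t,at-\sqrt t]$ *regular* for a cell $\mathcal F$ if
$$\hat d(u[j],v[j'])>1/\eta\quad\text{for all }u\in\mathcal F\text{ and all events }(v,j').$$
An event can violate this only for $|j-j'|\le1/\eta$, and by (C) only for $O(1)$ cells. Hence some crowded cell has only $O(1)$ irregular times in this range.

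Now let $\eta\to0$ so slowly along the sequence that some crowded cell $\mathcal F$ has at most $\sqrt t$ irregular times. Passing to a subsequence, we may assume that its size is constant, and label its members.

*Step 3: limits at regular times are cones.* Fix a nonprincipal ultrafilter. For any choice of regular times $j=j(t)$, let $(X,o)$ be the ultralimit of $(M,e^{-j}d,y)$. This is a complete geodesic space.

For $u\in\mathcal F$, let $Y$ be the component of $X\setminus\{o\}$ containing the limit of $u[j]$. It consists of the limits of points at bounded $\hat d$-distance from $u[j]$. It is locally compact by Bishop–Gromov. The error in (4) tends to zero on small rescaled balls away from $o$. Thus three comparison angles at a common vertex sum to at most $2\pi$ locally, and $Y$ has locally nonnegative Alexandrov curvature.

Consider points $p$ converging to a point of $Y$, and put $j'=\lfloor\log r(p)\rfloor$. A minimal geodesic from $y$ to $p$ is within $d_{j'}$-distance $\eta$ of some $v\in Z_{j'}$. There are no events of the first kind nearby, so $v\in Z_{j'+i}$ for each fixed $i$ and large $t$. By Lemma 6(a), the limit of $v$ is a ray from $o$ through the limit of $p$. Call these *net rays*. They cover $Y$.

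For two net rays, $\Delta(s)=d(v(s),v'(s))/s$ is nonincreasing. Suppose that $\Delta(s)<\frac1{20\lambda}$ for some $s$. The absence of events of the second kind gives $\Delta(e^{i-1})=\Delta(e^i)$ for all large integers $i$, and then for all integers $i$ by downward induction. So $\Delta$ is a constant, say $2\sin(\omega/2)$.

By Lemma 6(b), the Euclidean comparison angle at $o$ between $v(s)$ and $v'(s')$ is nonincreasing in each variable. It equals $\omega$ on the diagonal. Therefore
$$d(v(s),v'(s'))^2=s^2+s'^2-2ss'\cos\omega\qquad(s,s'>0).$$

It follows that each point of $Y$ lies on exactly one net ray, and that $Y$ is locally the Euclidean cone over the set $\Sigma$ of net rays. Because $X$ is geodesic, $\omega$ is locally a length metric. Extend it to a length metric on $\Sigma$, which is connected, complete and locally compact. A path leaving $Y$ passes through $o$, so $Y\cup\{o\}$ is isometric to the cone over $\Sigma$. We call $\Sigma$ a *link*. Theorem 2 applies to it.

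Each member of $\mathcal F$ determines a point of a link. For two members at distance $\omega$ in the same link,
$$\lim D_j=2\sin\big(\min(\omega,\pi)/2\big),\qquad\lim\hat d=\omega.\tag{24}$$
The second equality holds because division by $r$ turns the cone into the cylinder $\mathbb R\times\Sigma$. For members in different links, $\lim D_j=2$ and $\lim\hat d=\infty$.

*Step 4: the contradiction.* The first regular time is $(1+o(1))t$. At that time $\mathcal F$ has $\hat d$-diameter less than $4$. The last regular time is $(1-o(1))at$. At that time $\mathcal F$ is $\frac1{20}$-separated and has more than $C_*$ elements, so its $\hat d$-diameter exceeds $4$.

Choose consecutive regular times $j^-<j^+$ at which this diameter is at most $4$ and greater than $4$, respectively. Since $j^+/j^-\to1$, the limiting distances $D^\pm=\lim D_{j^\pm}$ satisfy $D^+\le D^-$. For both distances, $\mathcal F$ is $\frac1{10\lambda}$-separated and is a union of $C_*$ sets of diameter at most $\frac1{25}$. In a line, half-line, segment or circle, each such set would have at most $2\lambda$ elements. As $\mathcal F$ is crowded, it cannot lie in a single link of that kind in either limit.

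At $j^-$, the cell lies in a single link. By Theorem 2, its triangles there have perimeter at most $2\pi$.

At $j^+$, it cannot lie in a single link. Such a link would have diameter at least $4$ by (24), and at most $\pi$ by Theorem 2. Since $|\mathcal F|\ge3$, there are distinct members $u,u',u''$ such that neither $u'$ nor $u''$ lies in the link of $u$. Thus $D^+(u,u')=D^+(u,u'')=2$, and the same holds for $D^-$.

By (24), these three members span a triangle at $j^-$ with two sides of length at least $\pi$ and a third of positive length. This contradicts the perimeter bound and proves (23). ■

### 3.3 Convergence

**Proposition 2** *An infinite $A$-chain with a cluster point has finite length. If $M$ satisfies (2) with $c<1$, then every infinite $A$-chain with $\bigcap_kK_k\ne\emptyset$ has finite length.*

**Proof:** A cluster point $\bar x$ belongs to every $K_k$. The curvature is bounded near $\bar x$. For small $s$, and some $x_k$ sufficiently close to $\bar x$, Proposition 1 gives $L(k,N)\le C_0d(x_k,\bar x)$ for all $N\ge k$.

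For the second assertion, take $y\in\bigcap_kK_k$ and suppose that $r(x_k)=d(y,x_k)\to\infty$. By (7), $r(x_{k+1})\le(1+A)r(x_k)$. Put $B=2(1+A)$, let $k_j$ be the first index with $r(x_k)\ge B^j$, and write $R_j=r(x_{k_j})$. For large $j$,
$$B^j\le R_j\le B^{j+1}/2,\qquad L(k_j,k_{j+1})\ge R_{j+1}-R_j\ge R_j.$$

By (2), the curvature hypothesis of Proposition 1 holds at $x_{k_j}$ with $s=R_j/4$, once $j$ is large. Therefore
$$d(x_{k_j},K_{k_{j+1}})\ge\delta R_j,\qquad\delta=\min\{\varepsilon_0/4,1/C_0\}.$$
Choose a minimal geodesic $u_j$ from $y$ to $x_{k_j}$ inside $K_{k_j}$. For $i>j$ the segment $u_i$ lies in $K_{k_{j+1}}$, so $D_{\log R_j}(u_j,u_i)\ge\delta$.

There are at least $t/\log B-2$ indices $j$ with $\log R_j\in[t,2t]$. By Lemma 6(a) with $b<1$, their geodesics are $\delta/2$-separated for $D_t$. For large $t$, this contradicts Theorem 3 with $c<c'<1$. So the chain has a cluster point. ■

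**Theorem 4** *Let $M$ be a complete $n$-dimensional Riemannian manifold satisfying (2) with $c<1$. Let $f$ have a minimizer and be either convex and $C^1$, or quasiconvex with Lipschitz gradient. Then Algorithm 1 either stops at a stationary point, or converges to a stationary point with*
$$\sum_kd(x_k,x_{k+1})<\infty.$$
*In the convex case this point is a minimizer. If $\sec\ge0$ everywhere, the sum is at most $C_0(n,A)\,d(x_0,\operatorname{argmin}f)$, with $A$ as in Lemma 1.*

**Proof:** The iterates form an $A$-chain whose sets contain every minimizer. Proposition 2 and completeness give convergence, and Lemma 1 gives stationarity. For the last assertion, apply Proposition 1 with $\kappa=0$ and $s$ sufficiently large. ■

## 4 An example

We now use fixed rotations, the directions tested by Souza, Santos and Cruz Neto. Rotating $-\operatorname{grad}f$ by $\vartheta$ gives (5) with $\alpha=\cos\vartheta$ and $\beta=1$.

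**Theorem 5** *For every $c>1$ and $n\ge2$ there are a complete $n$-manifold satisfying (2) and a smooth convex function on it, with minimizers and Lipschitz gradient, having the following property. For every $\vartheta\in(0,\pi/2)$ and all $\theta,\tau\in(0,1)$, Algorithm 1 with a rotation of $-\operatorname{grad}f$ by the fixed angle $\vartheta$ escapes to infinity from a nonempty open set of starting points.*

**Proof:** *The surface.* Fix $1<b<c$. Choose a smooth convex function $\sigma$ equal to $r$ near $0$ and to $r(\log r)^b$ for large $r$. Give the plane the complete metric $dr^2+\sigma(r)^2d\phi^2$. At infinity its curvature is
$$-\frac{\sigma''}{\sigma}=-\frac{b+o(1)}{r^2\log r}.$$
For $n>2$, take the product with a flat torus and let the function and the rotation involve only the surface factor. Condition (2) still holds, so it suffices to treat the surface.

*The function.* Fix $a>1/(b-1)$ and let $h_0(\phi)=\exp(-\phi^{-a})$ for $\phi>0$. Choose a smooth function $\mu\ge0$, supported in $[0,1]$, that equals $h_0''+h_0$ for small positive arguments. Put
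$$h(\phi)=\int_0^1\max\{0,\sin(\phi-\psi)\}\,\mu(\psi)\,d\psi.$$
This function is smooth, periodic and nonnegative. It satisfies $h''+h\ge0$ and equals $h_0$ for small $\phi>0$.

Let $F=\sigma(r)h(\phi)$. In the polar orthonormal frame $(e_r,e_\phi)$,
$$\operatorname{grad}F=(\sigma'h,\ h'),\qquad\operatorname{Hess}F=\operatorname{diag}\Big(\sigma''h,\ \frac{h''+\sigma'^2h}{\sigma}\Big).$$
Since $\sigma'\ge1$, the Hessian is nonnegative. Near the origin, $F$ is a convex homogeneous function on the Euclidean plane. Hence $F$ is convex.

Choose a smooth convex $\chi$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$. Then $f=\chi\circ F$ is convex and has minimum $0$. It is smooth at the origin because $\chi$ vanishes to infinite order at $0$.

The gradient of $F$ is bounded on $\{F\le1\}$, and its Hessian is bounded outside any neighborhood of the origin. So $f$ has bounded Hessian. Rescale $\chi$ so that $|\operatorname{grad}f|\le1$ on $\{F\le1\}$.

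*An invariant region.* For large $r$ put
$$I(r)=\int_r^\infty\frac{ds}{\sigma(s)}=\frac{(\log r)^{1-b}}{b-1}.$$
Let $\Gamma=\cot(\vartheta/2)$. For a large $r_0$, define
$$S=\{r\ge r_0,\ \ \Gamma I(r)\le\phi\le2\Gamma I(r_0)\}.$$
This closed set contains no stationary point of $f$. Since $a(b-1)>1$, it has interior points with $F<1$. Start at any such point. All iterates satisfy $F\le1$, so all steps have length at most $1$.

On $S$, the direction obtained by rotating $-\operatorname{grad}f$ counterclockwise is
$$\sin(\vartheta-\zeta)\,e_r-\cos(\vartheta-\zeta)\,e_\phi,\qquad\tan\zeta=\frac{\sigma'(r)\phi^{a+1}}a,\quad0<\zeta<\frac\pi2.$$
Its angular component is negative. By Clairaut's relation, $\phi$ decreases throughout the geodesic step.

A step from $x_k\in S$ could therefore leave $S$ only at a point $p$ where $r=r_0$ or $\phi=\Gamma I(r)$. In either case $\phi(p)\le2\Gamma I(r(p))$. As $d(x_k,p)\le1$, we get $\phi(x_k)\le3\Gamma I(r(x_k))$ for large $r_0$. At $x_k$ this gives
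$$\tan\zeta=O\big((\log r)^{1-a(b-1)}\big),$$
which tends to zero as $r_0\to\infty$. The direction turns by only $O(1/r_0)$ relative to the polar frame during the step.

For large $r_0$, the unit tangent at $p$ is therefore $\sin\psi\,e_r-\cos\psi\,e_\phi$ with $\vartheta/2<\psi<\pi/2$. Along the step, at $p$,
$$r'=\sin\psi>0,\qquad(\phi-\Gamma I(r))'=\frac{\Gamma\sin\psi-\cos\psi}{\sigma}>0.$$
So the step does not leave $S$.

All iterates remain in $S$. The algorithm never stops, and by Lemma 1 it has no cluster point. ■

## 5 Final remarks

Theorems 4 and 5 identify $1$ as the critical constant in (2), for convex $C^1$ objectives and for quasiconvex objectives with Lipschitz gradient, when a minimizer exists. For these objectives, the normal cone requirement of Souza, Santos and Cruz Neto can be dropped. Their curvature assumption can be weakened to (2) with $c<1$. It cannot be weakened to a constant negative lower bound, although such a bound suffices for convex steepest descent. Our argument loses an arbitrarily small power of $\log R$ in Theorem 3, and so it does not decide $c=1$.

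For a quasiconvex objective, continuous differentiability alone is not enough, even in $\mathbb R^2$. For $k\ge2$, put $r_k=1/(k\log k)$ and $m_k=r_k+r_{k+1}$. Since $m_k^2/(r_k-r_{k+1})\to0$, there is an increasing $C^1$ function $g$ on $[0,\infty)$ with
$$g'(0)=0,\qquad g'(r_k)=m_k,\qquad g(r_k)-g(r_{k+1})=m_k^2.$$
Let $f(u,v)=g(|v|)$ and fix any $\delta>0$. At $(u_k,(-1)^kr_k)$ take $\xi_k=(\delta m_k,(-1)^{k+1}m_k)$. These are sufficient directions, the unit step is accepted, and $u_k\to\infty$.

## References

Abresch, U. (1985), Lower curvature bounds, Toponogov's theorem, and bounded topology, *Ann. Sci. École Norm. Sup.*, 18, 651-670.

Absil, P.-A., Mahony, R. and Andrews, B. (2005), Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, 16, 531-547.

Bento, G. C., Cruz Neto, J. X. and Oliveira, P. R. (2011), Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds, arXiv:1103.4828.

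Bolte, J., Daniilidis, A., Ley, O. and Mazet, L. (2010), Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, 362, 3319-3363.

Burago, D., Burago, Yu. and Ivanov, S. (2001), *A Course in Metric Geometry*, American Mathematical Society.

Burago, Yu., Gromov, M. and Perelman, G. (1992), A. D. Alexandrov spaces with curvature bounded below, *Russian Math. Surveys*, 47(2), 1-58.

Cruz Neto, J. X., Lima, L. L. and Oliveira, P. R. (1998), Geodesic algorithms in Riemannian geometry, *Balkan J. Geom. Appl.*, 3, 89-100.

Daniilidis, A., Deville, R. and Durand-Cartagena, E. (2018), Metric and geometric relaxations of self-contracted curves, arXiv:1802.09637.

Dussault, J. P. (2000), Convergence of implementable descent algorithms for unconstrained optimization, *J. Optim. Theory Appl.*, 104.

Ferreira, O. P., Louzeiro, M. S. and Prudente, L. F. (2018), Gradient method for optimization on Riemannian manifolds with lower bounded curvature, arXiv:1806.02694.

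Lebedeva, N., Ohta, S. and Zolotov, V. (2019), Self-contracted curves in spaces with weak lower curvature bound, arXiv:1902.01594.

Li, C., Wang, X., Wang, J. and Yao, J.-C. (2019), Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass, arXiv:1910.02280.

Manselli, P. and Pucci, C. (1991), Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, 38, 211-227.

Milnor, J. (1977), On deciding whether a surface is parabolic or hyperbolic, *Amer. Math. Monthly*, 84, 43-46.

Novikoff, A. B. J. (1962), On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata*, 615-622.

Papa Quiroz, E. A., Quispe, E. M. and Oliveira, P. R. (2008), Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341, 467-477.

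Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X., *A descent algorithm for quasiconvex optimization over Riemannian manifold*, Universidade Federal do Piauí.

Zhang, H. and Sra, S. (2016), First-order methods for geodesically convex optimization, *Proc. 29th Conference on Learning Theory*, 1617-1638.
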